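# A relative-error inexact ADMM with optimal pointwise rates for possibly infeasible convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative-error criterion allows the error in a subproblem to be a fixed fraction of the current residual. On a strongly infeasible problem the residual stays away from zero, so the errors need never decrease. We determine what this costs and how to avoid the cost. Under the usual criterion, the inertial ADMM of Alves and Geremia still recovers the least residual, which is the canonical certificate of infeasibility. It does so only through its normalized iterates and at the rate $1/\sqrt k$, and no inertia, anchoring or post-processing improves this rate. We then measure the error against the *change* of the residual. With a fixed tolerance, the resulting inertial ADMM drives its last residual to the least residual whether or not the problem is solvable, at the optimal rate $O(1/k)$ when the least residual is attained. It also computes the optimal value of the nearest feasible problem whenever that problem has no duality gap. The results on residuals extend to monotone inclusions.

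*Mathematics Subject Classification:* 90C25, 47H05, 90C60.

*Key words:* ADMM, relative error, infeasibility detection, inertial algorithms, lower bounds.

## 1 Introduction

We study the problem
$$\min_{x\in\mathcal H}\ f(x)+g(Lx). \tag{1}$$
Here $\mathcal H$ and $\mathcal G$ are Euclidean spaces, $L:\mathcal H\to\mathcal G$ is linear, and $f$ and $g$ are proper, closed and convex. We do not suppose that (1) has a solution, or even a feasible point.

A general-purpose solver must recognize infeasible and unbounded instances. The alternating direction method of multipliers (ADMM) does this through the limit of its residuals [7, 18]. A large-scale solver must also work with inexact subproblems, and relative-error criteria make this possible with one fixed tolerance [2, 3, 13, 28]. This paper asks whether the two features are compatible, and at what rate.

**Organization of the paper.** Section 2 describes the difficulty, our results and earlier work. Section 3 introduces Algorithm 1 and proves the estimate on which its analysis rests. Sections 4 and 5 treat its convergence and its rates. Section 6 gives matching upper and lower bounds for the usual criterion. Appendix A covers monotone inclusions.

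## 2 Motivation, related works and contributions

**Motivation.** We set the penalty parameter to $1$, which amounts to rescaling $f$, $g$ and the multipliers. From a point $(z,y)\in\mathcal G^2$, the method of Alves and Geremia [3] computes
$$x\in\operatorname{argmin}\Big\{f(\cdot)+\langle z,L\cdot-y\rangle+\tfrac12\|L\cdot-y\|^2\Big\}. \tag{2}$$
It then accepts any $\tilde y$ and $v\in\partial_\varepsilon g(\tilde y)$ for which
$$\|v-z+\tilde y-Lx\|^2+2\varepsilon\le\sigma^2\min\{\|Lx-y\|^2,\|v-z\|^2\}. \tag{3}$$
The analysis in [3] assumes that a primal-dual solution exists, and then the right side of (3) tends to zero. On an infeasible problem it can remain bounded away from zero, so arguments based on summable errors do not apply.

Our only standing hypothesis is that the first subproblem is solvable.

**Assumption 2.1.** For every $(z,y)\in\mathcal G^2$, the minimum in (2) is attained.

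This holds, for instance, if $L$ is injective or $\operatorname{dom}f$ is bounded.

**The least residual.** Consider the nonempty convex sets
$$\mathcal P=\operatorname{dom}g-L\operatorname{dom}f,\qquad \mathcal D=\operatorname{dom}g^*-\{z:-L^*z\in\operatorname{dom}f^*\}.$$
The *least residual* $r_*=(r_*^P,r_*^D)$ is the point of least norm in $\mathcal C=\operatorname{cl}(\mathcal P\times\mathcal D)$. Every $r\in\mathcal C$ satisfies
$$\langle r-r_*,r_*\rangle\ge0,\qquad \|r\|^2-\|r_*\|^2=\|r-r_*\|^2+2\langle r-r_*,r_*\rangle. \tag{4}$$
If $r_*^P\neq0$, it strongly separates $\operatorname{dom}g$ from $L\operatorname{dom}f$ and so certifies that (1) is infeasible. A nonzero $r_*^D$ does the same for the Fenchel dual.

The *nearest feasible problem* and its dual are
$$\min_x\ \Phi(x):=f(x)+g(Lx+r_*^P),\qquad \max_z\ \Psi(z):=\langle z,r_*^P\rangle-f^*(-L^*z)-g^*(z). \tag{5}$$
When (1) is feasible, these are (1) and its dual.

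**Main contributions.** We introduce an inertial ADMM with a new relative-error criterion and a fixed tolerance. Let $r_k$ be its $k$th primal-dual residual, let $p_0$ be its starting point, and let $R(u)$ be the residual of one exact step from $u$. We prove that
$$\|r_k\|^2\le\inf_u\Big\{\|R(u)\|^2+\frac{C\|u-p_0\|^2}{k^2}\Big\}+\frac{C\|R(p_0)\|^2}{k^3},$$
where $C$ depends only on the relaxation parameter. Thus the method minimizes the generally nonconvex function $\|R\|^2$ with the kind of guarantee that accelerated methods give for smooth convex functions. In detail:

- On every problem, $r_k\to r_*$. If $R$ attains $r_*$, the rate is $O(1/k)$, which is optimal (Theorems 4.1 and 5.1).
- If (5) has a finite value and no duality gap, the objective values converge to that value. The rate is $O(1/k)$ if both problems in (5) have solutions (Theorems 4.2 and 5.1).
- If $g$ or $g^*$ has a Lipschitz gradient, a fixed number of inner iterations meets the criterion (Theorem 5.2).
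- Under (3), the normalized iterates of the method of [3] converge to $r_*$, but its residuals need not. When $r_*$ is nonzero and attained, the best worst-case rate for estimating it is of order $\sigma/\sqrt k$ (Theorems 6.1 and 6.2).

So estimating an attained certificate to accuracy $\delta$ takes order $\delta^{-2}$ steps under (3), for any fixed $\sigma\in(0,1)$, and order $\delta^{-1}$ steps under the new criterion.

**Related works.** The asymptotics of nonexpansive maps without fixed points go back to Pazy [23] and to Baillon, Bruck and Reich [6]. They underlie infeasibility detection by exact splitting methods [4, 5, 7, 18]. Rontsis, Goulart and Nakatsukasa [24] allow summable errors. Convergence to a nearest feasible problem is studied in [9] for Douglas–Rachford splitting and in [12] for the augmented Lagrangian method.

The closest rates are due to Park and Ryu [22], who treat exact iterations. When the least residual is attained, they prove an $O(1/k)$ rate for normalized iterates and a matching lower bound. For the last residual of Halpern's iteration they obtain $O(1/k)$ up to a logarithmic factor. Algorithm 1 has no such factor, so Theorem 5.1 improves on their bound even with exact steps.

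For solvable problems, $O(1/k)$ pointwise rates are known for Halpern's iteration [17, 25] and accelerated ADMM [27], and under prescribed decaying tolerances [29]. Criterion (3) descends from the hybrid proximal extragradient method [26] and from Svaiter's partially inexact ADMM [28]. We know of no earlier rate for recovering the least residual under a fixed relative tolerance.

**General notation.** We write $f^*$ for the conjugate, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, and $\iota_C$ and $N_C$ for the indicator and the normal cone of a set $C$; see [8]. The space $\mathcal G^2$ has the product inner product.

## 3 The main algorithm and some preliminary results

**Definition 3.1 (inexact step).** A *step from* $p=(z,y)\in\mathcal G^2$ is a quadruple $(x,\tilde y,v,\varepsilon)$ such that, with $a=Lx-y$ and $z'=z+a$,
$$-L^*z'\in\partial_{\varepsilon_1}f(x),\qquad v\in\partial_{\varepsilon_2}g(\tilde y) \tag{6}$$
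for some $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2=\varepsilon$. Its *residual* $r$ and its *error* $\eta$ are given by
$$r=(r^P,r^D)=(\tilde y-Lx,\ v-z'),\qquad e=v-z+\tilde y-Lx,\qquad \eta=\|e\|^2+2\varepsilon.$$
The step is *exact* if $\eta=0$.

We will use the following facts.

(i) The steps of [3] have $\varepsilon_1=0$, which is equivalent to (2), and $\eta$ is the left side of (3). By Assumption 2.1, an exact step exists from every point.

(ii) We have $e=a+r^P+r^D$. In particular, an exact step satisfies $\|a\|^2\le2\|r\|^2$.

(iii) The residuals of all steps form the set $\mathcal P\times\mathcal D$. One inclusion follows from (6). Conversely, suppose that $f(x)$, $f^*(-L^*z')$, $g(\tilde y)$ and $g^*(v)$ are finite. Taking $z=v+\tilde y-Lx$ and $y=z+Lx-z'$ gives a step with $e=0$ and
$$\varepsilon=f(x)+f^*(-L^*z')+\langle z',Lx\rangle+g(\tilde y)+g^*(v)-\langle v,\tilde y\rangle. \tag{7}$$

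> **Algorithm 1. An inertial ADMM with errors relative to the change of the residual**
>
> (0) Choose $p_0\in\mathcal G^2$, $\tau\in(0,1]$ and $\sigma\in[0,1/4]$. Put $a_{-1}=0$, $r_{-1}=0$ and $k=0$.
>
> (1) Find a step $(x_k,\tilde y_k,v_k,\varepsilon_k)$ from $p_k=(z_k,y_k)$ such that
> $$\eta_k\le\sigma^2\Gamma_k,\qquad \Gamma_k:=\|a_k-a_{k-1}\|^2+(1-\tau)\|r_k-r_{k-1}\|^2. \tag{8}$$
>
> (2) Put
> $$p_{k+1}=\frac{2}{k+3}\,p_0+\frac{k+1}{k+3}\,(p_k-\tau r_k), \tag{9}$$
> increase $k$ by one and return to (1).

Two comments are in order.

(i) Update (9) is Halpern's iteration [14] with weights of the type used by Sabach and Shtern [25]. Eliminating $p_0$ gives the inertial form
$$p_{k+1}=p_k+\frac{k}{k+3}(p_k-p_{k-1})-\frac{\tau}{k+3}\big((k+1)r_k-kr_{k-1}\big);$$
compare [10].

(ii) A constant component of the sequences $(a_k)$ and $(r_k)$ contributes nothing to $\Gamma_k$ for $k\ge1$. This is why (8) suits infeasible problems. Absorbing errors into successive differences is familiar from forward-reflected and anchored extragradient methods [16, 19].

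The first lemma is a two-step version of the basic estimate in [3, 28].

**Lemma 3.2.** *Any two steps, from $p$ and from $\bar p$, satisfy*
$$2\langle r-\bar r,p-\bar p\rangle\ge\|r-\bar r\|^2+\|a-\bar a\|^2-\big(\sqrt\eta+\sqrt{\bar\eta}\big)^2. \tag{10}$$

*Proof.* Let $\Delta$ denote the difference between corresponding quantities of the two steps. By (6),
$$-\varepsilon-\bar\varepsilon\le\langle\Delta v,\Delta\tilde y\rangle-\langle\Delta z',L\Delta x\rangle=\langle\Delta r^P,\Delta v\rangle+\langle\Delta r^D,L\Delta x\rangle.$$
Substitute $v=z+a+r^D$ and $Lx=y+a$. Since $e=a+r^P+r^D$, twice the right side equals
$$2\langle\Delta r,\Delta p\rangle+\|\Delta e\|^2-\|\Delta r\|^2-\|\Delta a\|^2.$$
Finally, $\|\Delta e\|^2+2\varepsilon+2\bar\varepsilon\le(\sqrt\eta+\sqrt{\bar\eta})^2$. ∎

By (10), all exact steps from $p$ have the same residual $R(p)$, and $I-R$ is nonexpansive. Put
$$\mathcal S=\{p:R(p)=r_*\},$$
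and let $d_0=\operatorname{dist}(p_0,\mathcal S)$ when $\mathcal S\ne\emptyset$. If $r_*=0$, then $\mathcal S$ consists of the pairs $(z,Lx)$ with $-L^*z\in\partial f(x)$ and $z\in\partial g(Lx)$. These are the extended solutions of [3].

For $s>0$, the equation $u=p_0-sR(u)$ says that $u$ is a fixed point of the contraction $(p_0+s(I-R))/(1+s)$. Let $u_s$ be its unique solution, and put
$$Y(s)=\|R(u_s)\|^2.$$

**Lemma 3.3.** *For every $s>0$ and every step from a point $p$,*
$$Y(s)\le\|r\|^2+\frac\eta s+\frac{\|p-p_0\|^2}{s^2}. \tag{11}$$
*In particular, $\inf_u\|R(u)\|=\|r_*\|$.*

*Proof.* Let $w=R(u_s)$. By (10), $2\langle w-r,p_0-sw-p\rangle\ge-\eta$. Hence
$$\|w\|^2-\|r\|^2=2\langle w-r,w\rangle-\|w-r\|^2\le\frac\eta s+\frac2s\langle w-r,p_0-p\rangle-\|w-r\|^2.$$
Completing the square gives (11). For the last claim, let $s\to\infty$ and use that the residuals of steps are dense in $\mathcal C$. ∎

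For the iterates of Algorithm 1, define
$$m_k=\frac{3(p_0-p_{k+1})}{\tau(k+1)},\qquad c_k=r_k-m_k,\qquad U_k=\|r_k\|^2+2\|c_k\|^2+\frac6\tau\eta_k.$$
By (9), $m_0=r_0$ and $(k+3)m_k=km_{k-1}+3r_k$ for $k\ge1$. Therefore
$$p_k=p_0-\frac{\tau k}3m_k+\tau c_k,\qquad p_{k+1}-p_k=-\frac\tau3(3r_k-2m_k)\qquad(k\ge0), \tag{12}$$
and
$$r_k-m_{k-1}=\frac{k+3}{k}\,c_k\qquad(k\ge1). \tag{13}$$
The energy $U_k$ makes no reference to a solution.

**Lemma 3.4.** *We have $U_0\le8\|R(p_0)\|^2/\tau$. Moreover, for $k\ge1$:*

*(a)* $\displaystyle U_k+\frac3k\Big(4+\frac6k\Big)\|c_k\|^2+\frac3\tau(\Gamma_k-4\eta_k)\le U_{k-1}$;

*(b)* $\displaystyle U_k\le Y\Big(\frac{\tau k}6\Big)+\Big(4+\frac6k\Big)\|c_k\|^2+\frac6\tau\Big(1+\frac1k\Big)\eta_k$.

*Proof.* Put $N=(\|r_0\|^2+\|a_0\|^2)^{1/2}$, so that $\eta_0\le N^2/16$. Apply (10) to the first step and an exact step from $p_0$. With the triangle inequality, this gives
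$$N\le\sqrt3\,\|R(p_0)\|+\sqrt{\eta_0}.$$
Hence $N^2\le\frac{16}3\|R(p_0)\|^2$. As $c_0=0$, we get $U_0\le(1+\frac3{8\tau})N^2\le8\|R(p_0)\|^2/\tau$.

(a) Put $\Delta=r_k-r_{k-1}$. Inequality (10) for steps $k$ and $k-1$, together with (12), gives
$$-\frac{2\tau}3\langle\Delta,3r_{k-1}-2m_{k-1}\rangle\ge\tau\|\Delta\|^2+\Gamma_k-2\eta_k-2\eta_{k-1}.$$
Consequently,
$$\begin{aligned}
\|r_k\|^2+2\|r_k-m_{k-1}\|^2-\|r_{k-1}\|^2-2\|c_{k-1}\|^2
&=3\|\Delta\|^2+2\langle\Delta,3r_{k-1}-2m_{k-1}\rangle\\
&\le-\frac3\tau(\Gamma_k-2\eta_k-2\eta_{k-1}).
\end{aligned}$$
By (13), $2\|r_k-m_{k-1}\|^2=2\|c_k\|^2+\frac3k(4+\frac6k)\|c_k\|^2$, and (a) follows.

(b) Let $s=\tau k/6$ and $w=R(u_s)$. By (12),
$$p_k-u_s=-\frac{\tau k}6(2m_k-w)+\tau c_k.$$
Since $\tau\le1$, (10) yields $2\langle r_k-w,p_k-u_s\rangle\ge\tau\|r_k-w\|^2-\eta_k$. Thus
$$2\langle r_k-w,2m_k-w\rangle\le\frac6k\Big(2\langle r_k-w,c_k\rangle-\|r_k-w\|^2+\frac{\eta_k}\tau\Big)\le\frac6k\|c_k\|^2+\frac{6\eta_k}{\tau k}.$$
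The left side equals
$$\|r_k\|^2-\|w\|^2+3\|r_k-w\|^2-4\langle r_k-w,c_k\rangle,$$
which is at least $\|r_k\|^2-Y(s)-2\|c_k\|^2$. Rearranging and adding $2\|c_k\|^2+6\eta_k/\tau$ proves (b). ∎

The next proposition is the central estimate. It compares the inexact iteration with exact proximal steps of growing length.

**Proposition 3.5.** *For every $k\ge1$,*
$$(k+3)U_k\le kU_{k-1}+3Y(\tau k/6). \tag{14}$$
*Consequently, for every step from any point $p$, with residual $r$ and error $\eta$,*
$$U_k\le\|r\|^2+\frac{18\eta}{\tau k}+\frac{216\|p-p_0\|^2}{\tau^2k^2}+\frac{48\|R(p_0)\|^2}{\tau k^3}. \tag{15}$$

*Proof.* By (8) and $\sigma\le1/4$,
$$\Gamma_k-4\eta_k\ge12\eta_k\ge\frac{6(k+1)}{k^2}\,\eta_k.$$
Multiply Lemma 3.4(b) by $3/k$ and compare with Lemma 3.4(a). This gives $\frac3k\big(U_k-Y(\tau k/6)\big)\le U_{k-1}-U_k$, which is (14).

Put $\pi_k=(k+1)(k+2)(k+3)$. Multiplying (14) by $(k+1)(k+2)$ and summing, we find
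$$\pi_kU_k\le6U_0+3\sum_{j=1}^k(j+1)(j+2)\,Y(\tau j/6).$$
Now insert (11) and use
$$3\sum_{j=1}^k(j+1)(j+2)=\pi_k-6,\qquad \sum_{j=1}^k\frac{(j+1)(j+2)}j\le(k+1)(k+2),$$
$$\sum_{j=1}^k\frac{(j+1)(j+2)}{j^2}\le2k+7\le\frac{2\pi_k}{k^2}.$$
The second relation holds because its terms are nondecreasing in $j$. The third follows from $\sum_{j\le k}3/j\le k+3$ and $\sum_j2/j^2\le4$. The bound on $U_0$ then gives (15). ∎

**Remark.** Any $\sigma<1/2$ may be used. Lemma 3.4(a) still shows that $U_k$ is nonincreasing, and (14) holds once $6(k+1)/k^2\le\sigma^{-2}-4$. Only the constant in the last term of (15) changes.

Define the *excess* $E_k=U_k-\|r_*\|^2$. By (4),
$$E_k\ge\|r_k-r_*\|^2+2\|c_k\|^2+\frac6\tau\eta_k. \tag{16}$$
The multipliers can be unbounded, but the excess still controls the objective values.

**Lemma 3.6.** *Let $\Phi(x)$ and $\Psi(z)$ be finite. There is a constant $C$ such that, for all $k\ge1$,*
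$$\Psi(z)-C\sqrt{E_k}\le f(x_k)+g(\tilde y_k)\le\Phi(x)+C\big(\sqrt{E_k}+kE_k\big).$$

*Proof.* The Fenchel–Young inequality gives $f(x_k)+g(\tilde y_k)\ge\Psi(z)+\langle z,r_k^P-r_*^P\rangle$. With (16), this proves the lower bound.

As $\Psi(z)$ is finite, $0\in\mathcal D$ and so $r_*^D=0$. By (6),
$$\begin{aligned}
f(x_k)+g(\tilde y_k)-\Phi(x)&\le\varepsilon_k+\langle v_k,\tilde y_k-Lx-r_*^P\rangle-\langle z_k',Lx_k-Lx\rangle\\
&=\varepsilon_k+\big\langle r_k-r_*,\ (v_k,Lx_k-Lx)\big\rangle.
\end{aligned}$$
Because $U_k\le U_0$, the sequences $(r_k)$, $(c_k)$ and $(e_k)$ are bounded, and hence so is $(a_k)$. By (12), the vector $(v_k,Lx_k)=p_k+(a_k+r_k^D,a_k)$ therefore differs from $-\frac{\tau k}3m_k$ by a bounded amount. Moreover, (4) gives
$$-\langle r_k-r_*,m_k\rangle=-\langle r_k-r_*,r_*\rangle-\|r_k-r_*\|^2+\langle r_k-r_*,c_k\rangle\le\tfrac14\|c_k\|^2.$$
The upper bound now follows from (16) and $2\varepsilon_k\le\eta_k$. ∎

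## 4 Asymptotic convergence of Algorithm 1

**Theorem 4.1 (convergence of the residuals).** *For every problem satisfying Assumption 2.1,*
$$\tilde y_k-Lx_k\to r_*^P,\qquad v_k-z_k'\to r_*^D,\qquad \eta_k\to0.$$

*Proof.* By (15), $\limsup_kU_k\le\|r\|^2$ for every $r\in\mathcal P\times\mathcal D$. Hence $E_k\to0$, and (16) applies. ∎

**Theorem 4.2 (convergence of the objective values).** *Suppose that $\vartheta:=\inf\Phi=\sup\Psi$ is finite. Then $f(x_k)+g(\tilde y_k)\to\vartheta$, and every cluster point of $(x_k)$ minimizes $\Phi$.*

*Proof.* Let $\Phi(x)$ and $\Psi(z)$ be finite. Take $\tilde y=Lx+r_*^P$ and $v=z'=z$ in (7). Since $r_*^D=0$, this gives a step with
$$r=r_*,\qquad \eta=2\big(\Phi(x)-\Psi(z)\big). \tag{17}$$
By (15), $\limsup_kkE_k\le36(\Phi(x)-\Psi(z))/\tau$. The gap can be made arbitrarily small, so $kE_k\to0$.

Lemma 3.6 now places the lower and upper limits of $f(x_k)+g(\tilde y_k)$ in $[\Psi(z),\Phi(x)]$ for all such $x$ and $z$. Both limits therefore equal $\vartheta$. The last claim follows from Theorem 4.1 and lower semicontinuity. ∎

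Theorem 4.2 requires no Lagrange multiplier. This matters because a nonzero $r_*^P$ lies on the boundary of $\mathcal P$, where multipliers may fail to exist.

On solvable problems, the convergence of the iterates proved in [3] is retained. The argument is the usual one for Halpern's iteration.

**Theorem 4.3 (convergence of the iterates).** *If $r_*=0$ and $\mathcal S\ne\emptyset$, then $(p_k)$ converges to the projection $p_*$ of $p_0$ onto $\mathcal S$.*

*Proof.* The set $\mathcal S=\operatorname{Fix}(I-R)$ is closed and convex. By (15), $U_k=O(k^{-2})$, so $(p_k)$ is bounded by (12). Inequality (10) gives $\|R(p_k)-r_k\|^2\le\eta_k$. Hence every cluster point of $(p_k)$ lies in $\mathcal S$.

Put $h_k=\|p_k-p_*\|^2$ and $\beta_k=2/(k+1)$. By (10), $\|p_k-\tau r_k-p_*\|^2\le h_k+\tau\eta_k$. By (9), $p_k-\tau r_k=p_{k+1}+\beta_k(p_{k+1}-p_0)$. Expanding the square gives
$$(1+2\beta_k)h_{k+1}\le h_k+2\beta_k\lambda_k,\qquad \lambda_k=\langle p_0-p_*,p_{k+1}-p_*\rangle+\frac{\tau(k+1)\eta_k}4.$$
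Here $\limsup\lambda_k\le0$. For each $\delta>0$ we thus have $h_{k+1}-\delta\le(h_k-\delta)/(1+2\beta_k)$ for large $k$. Since $\sum\beta_k=\infty$, it follows that $h_k\to0$. ∎

## 5 Global convergence rates of Algorithm 1

**Theorem 5.1 (pointwise rates without solvability).** *Let $k\ge1$.*

*(a) For every $u\in\mathcal G^2$,*
$$\|r_k\|^2+\frac6\tau\eta_k\le\|R(u)\|^2+\frac{216\|u-p_0\|^2}{\tau^2k^2}+\frac{48\|R(p_0)\|^2}{\tau k^3}.$$

*(b) If $\mathcal S\ne\emptyset$, then*
$$\|r_k-r_*\|^2\le\|r_k\|^2-\|r_*\|^2\le E_k\le\frac{216\,d_0^2}{\tau^2k^2}+\frac{48\|R(p_0)\|^2}{\tau k^3}.$$
*Thus $\|r_k-r_*\|=O(1/k)$ and $\varepsilon_k=O(1/k^2)$. If also $r_*\ne0$, then $\|r_k\|-\|r_*\|=O(1/k^2)$.*

*(c) If $r_*\in\mathcal P\times\mathcal D$, then $\|r_k-r_*\|^2=O(1/k)$, even when $\mathcal S$ is empty.*

*(d) If both problems in (5) have solutions with the same finite value $\vartheta$, then $|f(x_k)+g(\tilde y_k)-\vartheta|=O(1/k)$.*

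*Proof.* For (a), apply (15) to an exact step from $u$. For (b), take $u\in\mathcal S$ in (15) and use (4) and (16). For (c), apply (15) to a step with residual $r_*$. In (d), the step (17) built from the two solutions is exact. So (b) applies, and Lemma 3.6 gives the claim. ∎

**Remark (optimality).** A standard chain example shows that the order $1/k$ in (b) cannot be improved by any method that takes its steps from points of $p_0+\operatorname{span}\{r_0,r_1,\dots\}$. Fix $k$, and let $N=2k+2$, $L=I$ on $\mathbb R^N$ and $p_0=0$. Let $f$ and $g$ be the indicators of
$$\{x^{(1)}=x^{(2)},\ \dots,\ x^{(N-1)}=x^{(N)}\},\qquad \{y^{(1)}=1,\ y^{(2)}=y^{(3)},\ \dots,\ y^{(N-2)}=y^{(N-1)}\}.$$
Then $r_*=0$ and $d_0\le\sqrt N$. With exact steps, induction shows that $x_j$ is supported on the first $2j$ coordinates, and that both components of $r_j$ are supported on the first $2j+1$. The alternating sum of the first $N-1$ coordinates of $\tilde y_k-x_k$ is therefore $1$. Hence $\|r_k\|\ge N^{-1/2}\ge d_0/(2k+2)$.

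Criterion (8) forces the errors to vanish, but it need not make the inner loops longer.

**Theorem 5.2 (inner iterations).** *Let $\sigma>0$ and $\tau<1$, and let (2) be solved exactly. Suppose that $g$ or $g^*$ has an $\ell$-Lipschitz gradient on $\mathcal G$. Then, for every $k$, criterion (8) can be met with*
$$O\Big(\sqrt{1+\ell}\,\log\frac{1+\ell}{\sigma\sqrt{1-\tau}}\Big)$$
*evaluations of that gradient. The implied constant is absolute.*

*Proof.* Suppose that $g$ is smooth. The function $\varphi(y)=g(y)+\frac12\|y-z_k-Lx_k\|^2$ is $1$-strongly convex and has a $(1+\ell)$-Lipschitz gradient. Let $y^\sharp$ be its minimizer. Any $\tilde y_k$ gives a step with $v_k=\nabla g(\tilde y_k)$, $\varepsilon_k=0$ and $e_k=\nabla\varphi(\tilde y_k)$.

Start the accelerated gradient method [21] at $y^0=Lx_k+r_{k-1}^P$, and put $q=\sigma\sqrt{1-\tau}/(2(1+\ell))$. Within the stated number of iterations it reaches a point with $\|\tilde y_k-y^\sharp\|\le q\|y^0-y^\sharp\|$. Since $q\le1/2$,
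$$\|e_k\|\le(1+\ell)q\|y^0-y^\sharp\|\le2(1+\ell)q\|\tilde y_k-y^0\|=\sigma\sqrt{1-\tau}\,\|r_k^P-r_{k-1}^P\|.$$
This implies (8).

If $g^*$ is smooth, apply the same argument to $g^*(v)+\frac12\|v-z_k-Lx_k\|^2$. Start at $z_k'+r_{k-1}^D$ and take $\tilde y_k=\nabla g^*(v_k)$. ∎

## 6 Global convergence rates under the usual criterion

In our notation, the method of [3] starts from $p_{-1}=p_0$ and iterates
$$\hat p_k=p_k+\alpha_k(p_k-p_{k-1}),\qquad p_{k+1}=\hat p_k-\tau r_k. \tag{18}$$
Here $r_k$ is the residual of a step from $\hat p_k$ satisfying (3), with $\sigma\in[0,1)$ and $\tau\in(0,1)$. We assume that
$$0\le\alpha_k\le\alpha_{k+1}\le\alpha<1,\qquad \alpha(1+\alpha)\le\theta(1-\alpha)^2,\qquad \theta:=\frac{1-\tau}{2\tau}. \tag{19}$$
Assumption B of [3] implies (19), since it gives the same inequality with the smaller number $(1-\tau)(1-\sigma)^2/(4\tau)$ in place of $\theta$.

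Define $t_{-1}=t_0=0$ and $t_{k+1}=t_k+\alpha_k(t_k-t_{k-1})+\tau$. Then $\tau k\le t_k\le\tau k/(1-\alpha)$.

**Theorem 6.1 (upper bound).** *Under (19), method (18) satisfies $(p_0-p_k)/t_k\to r_*$. More precisely, for every $u\in\mathcal G^2$ and $K\ge1$,*
$$\Big\|\frac{p_0-p_K}{t_K}-r_*\Big\|^2\le C\Big(\|R(u)\|^2-\|r_*\|^2+\frac{\sigma^2\|R(u)\|^2}{(1-\sigma^2)K}+\frac{\|u-p_0\|^2}{K^2}\Big),$$
*where $C$ depends only on $\tau$ and $\alpha$.*

*Proof.* Put
$$w=R(u),\qquad \delta=w-r_*,\qquad D=\|w\|^2-\|r_*\|^2,\qquad \rho^2=\frac{2\sigma^2\|w\|^2}{1-\sigma^2}.$$
By (4), $\|\delta\|^2\le D$ and $2\langle\delta,r_*\rangle\le D$. Let $\bar a$ be the vector $a$ of an exact step from $u$. By (3) and minimization over $a_k$,
$$\|a_k-\bar a\|^2-\eta_k\ge\|a_k-\bar a\|^2-\sigma^2\|a_k\|^2\ge-\frac{\sigma^2\|\bar a\|^2}{1-\sigma^2}\ge-\rho^2.$$

Remove the drift by setting
$$n_k=r_k-r_*,\qquad \xi_k=p_k+t_kr_*-u,\qquad \hat\xi_k=\xi_k+\alpha_k(\xi_k-\xi_{k-1}).$$
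Then $\xi_{k+1}=\hat\xi_k-\tau n_k$ and $\hat p_k-u=\hat\xi_k-(t_{k+1}-\tau)r_*$. Inequality (10) and $\langle n_k,r_*\rangle\ge0$ give
$$2\langle n_k,\hat\xi_k\rangle\ge\|n_k-\delta\|^2-\rho^2-t_{k+1}D-2\sqrt D\,\|\hat\xi_k\|.$$
Young's inequality gives $\|n_k-\delta\|^2\ge\frac{1+\tau}2\|n_k\|^2-\frac{1+\tau}{1-\tau}D$.

Let $M=\max_{j\le K}\|\xi_j\|$. For $0\le k<K$ we have $\|\hat\xi_k\|\le3M$, and hence
$$\|\xi_{k+1}\|^2+\theta\|\xi_{k+1}-\hat\xi_k\|^2\le\|\hat\xi_k\|^2+B,\qquad B=C_1\big(\rho^2+KD+M\sqrt D\big), \tag{20}$$
where $C_1$ depends only on $\tau$ and $\alpha$.

We handle the inertia as Alvarez and Attouch do [1]. With $h_k=\|\xi_k\|^2$ and $\omega_k=\|\xi_k-\xi_{k-1}\|^2$,
$$\|\hat\xi_k\|^2=(1+\alpha_k)h_k-\alpha_kh_{k-1}+\alpha_k(1+\alpha_k)\omega_k,$$
$$\|\xi_{k+1}-\hat\xi_k\|^2\ge(1-\alpha_k)\omega_{k+1}-\alpha_k(1-\alpha_k)\omega_k.$$
By (19) and (20), the numbers $\mu_k=h_k-\alpha_kh_{k-1}+\theta(1-\alpha_k)\omega_k$ therefore satisfy $\mu_{k+1}\le\mu_k+B$.

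Since $\mu_0\le h_0$, we get $h_k\le\alpha h_{k-1}+h_0+KB$ for $0\le k\le K$. Thus $(1-\alpha)M^2\le h_0+KB$, and Young's inequality yields
$$M^2\le C_2\big(h_0+K\rho^2+K^2D\big)$$
with $C_2$ depending only on $\tau$ and $\alpha$. The estimate follows, because $h_0=\|u-p_0\|^2$ and $(p_0-p_K)/t_K-r_*=(\xi_0-\xi_K)/t_K$. Convergence follows because $D$ can be made arbitrarily small, by Lemma 3.3. ∎

If $r_*$ is nonzero and attained, Theorem 6.1 gives the rate $1/\sqrt K$. We now show that the loss comes from criterion (3).

A *span method* is a deterministic procedure that starts at the origin and requests its $k$th step from a point $(z_k,y_k)\in\operatorname{span}\{r_0,\dots,r_{k-1}\}$. After $K$ steps it outputs an arbitrary vector $\hat r\in\mathcal G^2$. Its choices may depend on everything in the steps received, but it has no other access to $f$ and $g$. This class includes (18) with any rule for $\alpha_k$, as well as anchoring and Anderson extrapolation.

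**Theorem 6.2 (lower bounds).** *Let $\sigma\in(0,1)$, and consider any span method.*

*(a) There is a problem in $\mathbb R^2$ with $R(0)=r_*$ and $\|r_*\|=1$, together with steps satisfying (2) and (3), such that $\|r_k-r_*\|\ge\sigma$ for every $k$. Moreover, no $r_k^P$ separates $\operatorname{dom}g$ from $L\operatorname{dom}f$.*

*(b) For every $K\ge1$ there is a problem in $\mathbb R^{2K+1}$, together with steps satisfying (2) and (3), such that*
$$\|\hat r-r_*\|\ge\frac{\sigma}{4\sqrt K}.$$
*In this problem $1\le\|r_*\|\le2$, $d_0\le1$, and $\nabla g^*$ is $1$-Lipschitz.*

*Proof.* In both parts let $L=I$, let $n$ be the first coordinate vector, and let $f=\iota_{\{-n\}}$. Then $r_*^D=0$, and (2) gives
$$x_k=-n,\qquad a_k=-n-y_k,\qquad z_k'=z_k-n-y_k.$$
Our steps will have $\varepsilon_k=0$ and
$$\|e_k\|=\sigma,\qquad \langle v_k-z_k,n\rangle=-1. \tag{21}$$
Under (21), $y_k\perp n$ implies $r_k^D\perp n$. The span condition therefore gives $y_k\perp n$ for all $k$. Thus $\|a_k\|\ge1$ and $\|v_k-z_k\|\ge1$, so (3) holds.

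(a) Let $g=\iota_{n^\perp}$. Then $r_*=(n,0)=R(0)$. Write $z_k=(\zeta_1,\zeta_2)$, adopt the convention $\operatorname{sgn}0=1$, and take
$$v_k=(\zeta_1-1,\ 0),\qquad \tilde y_k=(0,\ \zeta_2+\sigma\operatorname{sgn}\zeta_2).$$
Then $v_k\in\partial g(\tilde y_k)$, and (21) holds. The second coordinate of $r_k^P$ has absolute value at least $\sigma$. Hence $\|r_k-r_*\|\ge\sigma$, and $\langle r_k^P,\cdot\rangle$ is unbounded above and below on $\operatorname{dom}g$.

(b) We use a resisting oracle [20] and the simplex familiar from Frank–Wolfe lower bounds [15]. At request $k$, where $0\le k<K$, choose a vector $b_k$ of norm $\sigma/2$ that is orthogonal to
$$n,\quad z_0,\dots,z_k,\quad b_0,\dots,b_{k-1}.$$
There are at most $2K$ conditions, so this is possible. Let $\tilde y_k$ maximize $\langle z_k,\cdot\rangle$ over $\{b_0,\dots,b_k\}$, and put $v_k=z_k-n+\tilde y_k$. Then $e_k=2\tilde y_k$, so (21) holds.

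After the last request, define
$$C_0=\operatorname{conv}\{0,b_0,\dots,b_{K-1}\},\qquad C_1=\operatorname{conv}\{b_0,\dots,b_{K-1}\},\qquad g_i=\iota_{C_i}+\tfrac12\|\cdot\|^2.$$
Since $\langle z_k,b_j\rangle=0$ for $j\ge k$, the point $\tilde y_k$ maximizes $\langle z_k-n,\cdot\rangle$ over both $C_0$ and $C_1$. Hence $v_k\in\partial g_i(\tilde y_k)$ for $i=0,1$. The same steps are thus valid for both problems, and the method returns the same $\hat r$ for both.

The points of least norm in $C_0$ and $C_1$ are $w_0=0$ and $w_1=K^{-1}\sum_jb_j$. The two least residuals are $(n+w_i,0)$, and their distance is $\|w_1\|=\sigma/(2\sqrt K)$. One of them is at distance at least $\sigma/(4\sqrt K)$ from $\hat r$.

Finally, $-n-w_i\in N_{C_i}(w_i)$. So the exact step from $(w_i,w_i)$ has $\tilde y=w_i$ and $v=z'=-n$, and its residual is $r_*$. This gives $d_0\le\sqrt2\|w_i\|\le1$. Each $g_i$ is $1$-strongly convex, so $\nabla g_i^*$ is $1$-Lipschitz. ∎

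**Remark.** On the problems in (b), Algorithm 1 with $\tau=1/2$ and $\sigma=1/4$ reaches accuracy $\delta$ with $O(1/\delta)$ steps and evaluations of $\nabla g^*$. The constants are absolute, by Theorems 5.1 and 5.2 and the bound $\|R(p_0)\|\le\|r_*\|+2d_0$.

Some restriction on the requested points is needed in Theorem 6.2. A request at a previously computed pair $(z',Lx)$ makes the right side of (3) zero, and so demands an exact solve. For the criterion of [26], no restriction is needed; see Theorem A.1.

## Appendix A. Monotone inclusions

Let $T$ be a maximal monotone operator on a Euclidean space, with enlargement
$$T^\varepsilon(\tilde p)=\{r:\langle r-w,\tilde p-u\rangle\ge-\varepsilon\ \text{ whenever }w\in T(u)\}.$$
Define a step from $p$ to be a triple $(\tilde p,r,\varepsilon)$ with $r\in T^\varepsilon(\tilde p)$. Put
$$a=\tilde p-p,\qquad e=r+a,\qquad \eta=\|e\|^2+2\varepsilon.$$
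Then $R=I-(I+T)^{-1}$. The set $\mathcal C=\operatorname{cl}\operatorname{ran}T$ is convex [8], and we let $r_*$ be its point of least norm. The hybrid proximal extragradient criterion [26] with unit stepsize reads
$$\eta\le\sigma^2\|a\|^2. \tag{22}$$

**Theorem A.1.** *In this setting, Algorithm 1 satisfies $r_k\to r_*$ and $\eta_k\to0$, and Theorems 4.3 and 5.1(a), (b) hold. With (22) in place of (3), Theorem 6.1 holds. The lower bound $\sigma/(4\sqrt K)$ holds under (22) for every deterministic method, with no restriction on the requested points, even for $1$-Lipschitz operators with $1\le\|r_*\|\le2$ and $\operatorname{dist}(0,\mathcal S)\le1$.*

*Proof.* By [11], any two steps satisfy $\langle\Delta r,\Delta\tilde p\rangle\ge-(\sqrt\varepsilon+\sqrt{\bar\varepsilon})^2$. Also,
$$2\langle\Delta r,\Delta p\rangle=2\langle\Delta r,\Delta\tilde p\rangle+\|\Delta r\|^2+\|\Delta a\|^2-\|\Delta e\|^2.$$
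Minkowski's inequality now gives (10). Exact steps have $a=-r$, so $\|a\|^2\le2\|r\|^2$.

Next let $r\in T^\varepsilon(\tilde p)$ and $s>0$. Minty's theorem provides $w_s\in T(s(r-w_s))$. The definition of $T^\varepsilon$ gives
$$s\|w_s-r\|^2\le\varepsilon+\|w_s-r\|\,\|\tilde p\|,$$
so $w_s\to r$ as $s\to\infty$. Thus the residuals of steps lie in $\mathcal C$. They include $\operatorname{ran}T$, so they are dense in $\mathcal C$. The proofs of the stated convergence results and upper bounds use no other property of steps.

For the lower bound, repeat the construction of Theorem 6.2(b) with $T_i=\nabla g_i^*+n$. Answer a request at any point $z_k$ with $\tilde p=v_k$, $r=n+\tilde y_k$ and $\varepsilon=0$. Then $a=\tilde y_k-n$ and $e=2\tilde y_k$, so (22) holds. The answers are valid for both operators. Their least residuals are $n+w_i=R(w_i)$, which are $\sigma/(2\sqrt K)$ apart. ∎
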